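# Realization of dually flat spaces by exponential families of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagaoka proved that an exponential family of Markov chains is a dually flat space whose canonical divergence is the divergence rate. We prove the converse in every dimension. Any smooth potential with positive definite Hessian and nonnegative canonical divergence is, exactly and on its whole domain, the potential of an exponential family of Markov chains on a countable set. The excursions of the chains can be given exponential tails precisely when the potential is real-analytic. We also determine all potentials of the letter counts of positive chains of infinite order with rapidly or exponentially fading memory. In particular, every $d$-dimensional dually flat space occurs locally on an alphabet of $d+1$ letters.

## 1 Introduction

In an affine coordinate system $\theta\in\Theta\subset\mathbb R^d$, a dually flat space [2] is described by a potential $\psi$. Its metric is the positive definite Hessian $G$ of $\psi$, its dual coordinate system is $\eta=\nabla\psi$, and its canonical divergence is
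$$D(\theta\,|\,\theta')=\psi(\theta')-\psi(\theta)-\eta(\theta)\cdot(\theta'-\theta).\tag{1}$$
The basic example is an exponential family of probability distributions. Nagaoka [1] showed that the same structure is carried by families of Markov kernels on a finite set of the form
$$\log w_\theta(y|x)=C(x,y)+\theta\cdot F(x,y)+K_\theta(y)-K_\theta(x)-\psi(\theta),\tag{2}$$
and that (1) is then the divergence rate. He proposed extending the theory to general state spaces and to chains of higher order. Our purpose is to show that after either extension his theorem has a converse. On a countable state space, (2) produces every dually flat space on which (1) is globally defined and nonnegative. With infinite order on a finite alphabet, it produces every dually flat space locally.

For distributions the converse is false, because $e^\psi$ must be a Laplace transform [5]. Lê [6] realizes compact statistical manifolds as statistical models, but these are in general curved. Developments of [1] such as [3, 4] start from a given family on a finite set.

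The closest results that we know concern pressure functions. Kucherenko and Quas [7] realize a large class of convex Lipschitz functions by interactions that are merely continuous. For Hölder interactions, Ma and Pollicott [8] obtain obstructions and realize jets of low order. These papers take $C=0$ and vary $F$. Our finite-alphabet theorem fixes $F$, varies $C$, and gives a necessary and sufficient condition in the Hölder class.

Several ideas come from other subjects. The description of $\psi$ by excursions is that of Ney and Nummelin [11]. Successive subtraction of positive polynomials, and the link between analyticity and exponential tails, appear in the Bernoulli factory problem [9, 10]. There the random walk to be stopped is given, whereas ours does not exist and must be replaced by an approximate one. Lemma 5 is related to the positivity theorems of De Angelis [12] and Tan and To [13] for powers of polynomials. Regeneration for chains of infinite order appears in Berbee [14].

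## 2 Definitions and an example

We treat two cases together. A sequence $\varepsilon_n$ is called *negligible* if

- in the *smooth case*, $\varepsilon_n=O(n^{-l})$ for every $l$;
- in the *analytic case*, $\varepsilon_n=O(e^{-cn})$ for some $c>0$.

For functions of $\theta$, the bound is to be uniform on each compact set, with constants depending on that set. Negligibility is preserved by polynomial factors, square roots and tail sums. The letter $c$ denotes positive constants.

Let $(\mathcal X,\mathcal E)$ be a countable strongly connected graph and let $\Theta\subset\mathbb R^d$ be open. An *exponential family with potential $\psi$* is a family of distinct Markov kernels $w_\theta$, $\theta\in\Theta$, which have support $\mathcal E$ and satisfy (2) there. Start the chain at a fixed state $o$ and let $\tau$ be its return time. The family has *short excursions* if
$$\Pr\nolimits_\theta\Big\{\tau+\sum_{t<\tau}|F(X_t,X_{t+1})|\ge n\Big\}$$
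is negligible. This is automatic when $\mathcal X$ is finite, and it implies positive recurrence. We verify in Section 4 that, as in [1], the Fisher information of such a family is $G$ and its divergence rate is (1).

Next let $\mathcal A=\{0,\dots,d\}$. A past is a sequence $\omega=\omega_1\omega_2\cdots\in\mathcal A^{\mathbb N}$, written with the most recent letter first. For a function $C$ on $\mathcal A^{\mathbb N}$, let $\operatorname{var}_nC$ be its largest oscillation on a cylinder of length $n$. If these numbers are summable, the operator
$$\mathcal L_xh(\omega)=\sum_{y\in\mathcal A}x_y\,e^{C(y\omega)}h(y\omega),\qquad x\in(0,\infty)^{d+1},$$
has a positive continuous eigenfunction [15]. For $x=(1,e^{\theta^1},\dots,e^{\theta^d})$, write it as $e^{K_\theta}$ and write the eigenvalue as $e^{\psi(\theta)}$. With $\delta_j$ the indicator of the letter $j$, we obtain strictly positive kernels of infinite order,
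$$\log w_\theta(y|\omega)=C(y\omega)+\sum_{j=1}^d\theta^j\delta_j(y)+K_\theta(y\omega)-K_\theta(\omega)-\psi(\theta).\tag{3}$$
When $\psi$ is differentiable their divergence rate is again (1). Indeed, the terms $K$ cancel under a stationary law, and nonnegativity of the rate identifies the letter frequencies with $\nabla\psi$. The eigenvalue of $\mathcal L_x$ is the homogeneous function
$$\beta(x)=x_0\exp\psi\big(\log(x_1/x_0),\dots,\log(x_d/x_0)\big).\tag{4}$$

**Example 1.** Let $\psi(\theta)=\theta^2+\theta^4$. On no interval is $\psi$ the potential of an exponential family of distributions, since the exponential of a polynomial of degree greater than two is never a characteristic function [17]. Nor does it come from a finite Markov chain, whose potential extends analytically to $\mathbb R$ with linear growth. Theorem 1 realizes it on all of $\mathbb R$ by aperiodic chains whose return times have exponential tails.

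## 3 Realization theorems

**Theorem 1.** *For a function $\psi$ on an open set $\Theta\subset\mathbb R^d$, the following are equivalent in the smooth (respectively, analytic) case.*

*(a) $\psi$ is the potential of an exponential family of Markov kernels on a countable set with short excursions.*

*(b) $\psi$ is $C^\infty$ (respectively, real-analytic), its Hessian is positive definite, and $D\ge0$ on $\Theta\times\Theta$.*

*The chains in (a) can be taken aperiodic, with $F$ taking its values in $\eta(\Theta)$.*

The condition $D\geq0$ is automatic when $\Theta$ is convex.

**Corollary 1.** *A dually flat manifold is isomorphic to an exponential family of Markov chains with short excursions (smooth case) if and only if it has a global affine coordinate system and a potential whose canonical divergence is nonnegative.*

Condition (b) is preserved by the Legendre transformation, which gives the following.

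**Corollary 2.** *Every exponential family with short excursions has a dual family with short excursions, in which the natural and expectation parameters are interchanged and the arguments of the divergence rate are reversed.*

**Theorem 2.** *A function $\psi$ on $\mathbb R^d$ is the potential of a family (3) with $\operatorname{var}_nC$ negligible if and only if the function (4) satisfies the following conditions.*

*(B1) $\beta$ extends to a positive $C^\infty$ (respectively, real-analytic) function on a neighbourhood of $[0,\infty)^{d+1}\setminus\{0\}$.*

*(B2) $\partial\beta/\partial x_j>0$ at every point of $[0,\infty)^{d+1}\setminus\{0\}$ with $x_j=0$.*

*(B3) On each nonzero open face of the orthant, the Hessian of $\log\beta$ in the logarithms of the positive coordinates is positive semidefinite, with kernel spanned by $(1,\dots,1)$.*

The analytic case is that of Hölder functions $C$. For a binary alphabet, its conditions say that $\psi''>0$ and
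$$\psi(\theta)=f_-(e^\theta)=\theta+f_+(e^{-\theta}),$$
where $f_\pm$ are analytic on $[0,\infty)$ and $f_\pm'(0)>0$.

**Corollary 3.** *Every point of a $d$-dimensional dually flat manifold has a neighbourhood isomorphic to an open part of a family (3) on $d+1$ letters, with $\operatorname{var}_nC=O(n^{-l})$ for every $l$.*

*Proof.* Let $\psi_0=\log(1+\sum_je^{\theta^j})$. By an affine change of coordinates and the addition of an affine function, we may assume that the point is $0$ and that $\psi$ has there the value and gradient of $\psi_0$ and half its Hessian. Then $\psi<\psi_0-2\delta$ on the boundary of a small ball, for some $\delta>0$.

Choose a smooth convex function $h$ with $h(s)=|s|$ for $|s|\ge\delta/2$. On the ball, the function
$$\tfrac12\{\psi+\psi_0-\delta+h(\psi-\psi_0+\delta)\}$$
has positive definite Hessian. It equals $\psi$ near $0$ and $\psi_0-\delta$ near the boundary. Extended by $\psi_0-\delta$, it satisfies (B1)–(B3). ∎

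Sections 4–6 prove Theorem 1, and Sections 7–8 prove Theorem 2.

## 4 Excursions and the canonical divergence

**Lemma 1.** *Suppose that*
$$p_\theta(\gamma)=c_\gamma\exp\{\theta\cdot S(\gamma)-\psi(\theta)\tau(\gamma)\},\qquad c_\gamma>0,\quad\tau(\gamma)\in\{1,2,\dots\},$$
*is a probability distribution on a countable set for each $\theta\in\Theta$, and that $\tau+|S|$ has negligible tails. Then $\psi$ is smooth (respectively, analytic), and*
$$\eta=\frac{E_\theta S}{E_\theta\tau},\qquad G=\frac{E_\theta[(S-\tau\eta)(S-\tau\eta)^{\mathsf T}]}{E_\theta\tau},\qquad D(\theta|\theta')=\frac{E_\theta\log(p_\theta/p_{\theta'})}{E_\theta\tau}.\tag{5}$$

*Proof.* Define $\eta$ by the first formula. The third is then immediate. Nonnegativity of relative entropy gives
$$\eta(\theta)\cdot(\theta'-\theta)\le\psi(\theta')-\psi(\theta)\le\eta(\theta')\cdot(\theta'-\theta).$$
As $\eta$ is locally bounded, $\psi$ is continuous. For a polynomial $f$, the moment $E_\theta f(S,\tau)$ is the locally uniform limit of its truncations to $\tau+|S|\le n$, and so is continuous. Hence $\eta$ is continuous and equals $\nabla\psi$.

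Termwise differentiation now gives $\partial_jE_\theta f=E_\theta[f\cdot(S_j-\tau\eta_j)]$. This yields the second formula, and smoothness by induction. In the analytic case, $\sum c_\gamma e^{\theta\cdot S-s\tau}$ is holomorphic near each point $(\theta,\psi(\theta))$ and has nonzero $s$-derivative there. The implicit function theorem then applies. ∎

Now assume (a) of Theorem 1. The law of an excursion from $o$ has the form in Lemma 1, with $S=\sum_{t<\tau}F(X_t,X_{t+1})$, and it determines the kernel. If $G(\theta)v=0$, then $v\cdot S=\tau\,v\cdot\eta(\theta)$ on every excursion, so $p_{\theta+sv}=p_\theta$ for small $s$. The kernels are distinct, so $v=0$. This proves (b).

The expected number of visits to a state during an excursion is $E_\theta\tau$ times its stationary probability. The chain rule for relative entropy therefore identifies the last expression in (5) with the divergence rate.

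Also, $e^{K_\theta(x)-K_\theta(o)}$ is the sum of the weights $e^{\sum C+\theta\cdot S-\psi\tau}$ over paths from $x$ to their first visit to $o$. Its logarithmic derivative is the mean of $S-\tau\eta$ over these paths. Thus the scores $\partial_j\log w_\theta(X_{t+1}|X_t)$, $t<\tau$, are the increments of the martingale $E_\theta[S_j-\tau\eta_j\mid X_0,\dots,X_t]$. Their orthogonality identifies $G$ with the Fisher information of [1].

## 5 Approximate convolution powers

Assume (b) of Theorem 1. The supremum of the tangent planes of $\psi$ is convex on $\mathbb R^d$ and equals $\psi$ on $\Theta$. Hence, for compact $\Lambda\subset\Theta$ and $r>0$,
$$\inf\{D(y|\theta):y\in\Lambda,\ \theta\in\Theta,\ |\theta-y|\ge r\}>0.\tag{6}$$
Since $D(y|\theta)+D(\theta|y)=(\eta(y)-\eta(\theta))\cdot(y-\theta)$, the map $\eta$ is a diffeomorphism onto an open set $H$. Put
$$\varphi(v)=\sup_{\theta\in\Theta}\{v\cdot\theta-\psi(\theta)\},\qquad I(v,\theta)=\varphi(v)+\psi(\theta)-v\cdot\theta.$$
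Then $I$ is convex in $v$ and $I(\eta(y),\theta)=D(y|\theta)$. Testing the supremum at points near $\theta$ gives
$$I(v,\theta)\ge c\min\{|v-\eta(\theta)|,\,|v-\eta(\theta)|^2\}\qquad(v\in\mathbb R^d),\tag{7}$$
locally uniformly in $\theta$.

A *polynomial of level $n$* is a finite sum $P(\theta)=\sum_{a\in\mathbb Z^d}P[a]e^{a\cdot\theta}$, equipped with the norms
$$\|P\|_\theta=\sum_a|P[a]|\,e^{a\cdot\theta-n\psi(\theta)}.$$
Levels add under multiplication, and the norms are submultiplicative. Inequalities between polynomials are coefficientwise. We compare coefficients with
$$W_n[a]=e^{-n\varphi(a/n)}=\inf_\theta e^{n\psi(\theta)-a\cdot\theta}.$$

If $0\le P\le W_n$, then $\|P\|_\theta=O(n^d)$ by (7). We also have the following property.

**(T)** For each $r>0$, the part of $\|P\|_\theta$ with $|a/n-\eta(\theta)|>r$ is exponentially small, locally uniformly in $\theta$.

Property (T) holds as well for products $PP'$ with $0\le P\le W_m$ and $0\le P'\le W_{n-m}$, uniformly in $m$. Indeed, by convexity each relevant exponent $mI(b/m,\theta)+(n-m)I(b'/(n-m),\theta)$ is at least $cn$, and half of the exponent suffices for summation over $b,b'$.

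**Lemma 2.** *There are polynomials $B_n$ of level $n$, with $0\le B_n\le W_n$, such that:*

*(i) $B_n[a]/W_n[a]=(1+o(1))(2\pi n)^{-d/2}\det G(y)^{-1/2}$, uniformly for $a/n=\eta(y)$ in a compact subset of $H$;*

*(ii) $e^{-n\psi(\theta)}B_n(\theta)-1$ is negligible;*

*(iii) $\max_{n\le m,m'\le6n}\|B_{m+m'}-B_mB_{m'}\|_\theta$ is negligible.*

*Proof.* Extend $\psi$ to a smooth function $\Psi(\theta+\mathrm it)$ near $\Theta$ which commutes with conjugation and for which $\bar\partial\Psi$ vanishes to infinite order at $t=0$. Borel's construction provides such an extension. In the analytic case we take the holomorphic one.

Choose a smooth cutoff $0\le\chi(\theta,t)\le1$ which is even in $t$ and equals $1$ near $\Theta\times\{0\}$. Its support is to lie where $|t|<1$ and $\operatorname{Re}\Psi\le\psi(\theta)-\frac14t^{\mathsf T}G(\theta)t$. Regard $\Gamma_n=\chi e^{n\Psi}$ as a function on $\Theta\times(\mathbb R/2\pi\mathbb Z)^d$, and put
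$$b_n(a,\theta)=(2\pi)^{-d}\int\Gamma_n(\theta,t)\,e^{-a\cdot(\theta+\mathrm it)}dt.$$
By integration by parts, $\partial b_n/\partial\theta^j$ is the same integral with $\Gamma_n$ replaced by $(\partial_{\theta^j}+\mathrm i\partial_{t_j})\Gamma_n$. Derivatives of $\chi$ contribute exponentially small terms. The remaining term is $O(n|t|^le^{-cn|t|^2}e^{n\psi})$ for every $l$, and it is absent in the analytic case. Hence
$$|\nabla_\theta b_n(a,\theta)|\le\varepsilon_n(\theta)\,e^{n\psi(\theta)-a\cdot\theta},\tag{8}$$
where $\varepsilon_n$ is negligible and independent of $a$.

For $a/n=\eta(y)$, Laplace's method gives the asymptotics (i) for $b_n(a,y)$. Let compact sets $H_n$, empty at first if necessary, exhaust $H$ so slowly that $0\le b_n(a,y)\le W_n[a]$ for $a/n\in H_n$. Set $B_n[a]=b_n(a,y)$ for these $a$, and $B_n[a]=0$ otherwise. We claim that
$$\sum_a|B_n[a]-b_n(a,\theta)|\,e^{a\cdot\theta-n\psi(\theta)}\quad\text{is negligible.}\tag{9}$$

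Let $\theta$ range over a compact set and fix a small $r>0$. If $|a/n-\eta(\theta)|\le r$, integrate (8) along the segment from $y$ to $\theta$. On this segment the exponent in (8) is largest at $\theta$. So each of these $O(n^d)$ terms is negligible, uniformly in $a$.

For the other $a$, the contribution of $B_n$ is covered by (T). To estimate $b_n(a,\theta)$, move $\theta$ a small fixed distance in the direction of $a/n-\eta(\theta)$. The exponent in (8) decreases along the way, by at least $cn$ in total. Thus $|b_n(a,\theta)|e^{a\cdot\theta-n\psi(\theta)}$ is negligible uniformly in $a$. Integration by parts shows that it is also $O((n/(1+|a|))^{2d+2})$. Summing the geometric mean of these two bounds proves (9).

By (9), the functions $e^{-n\psi(\theta)}B_n(\theta+\mathrm it)$ and $e^{-n\psi(\theta)}\Gamma_n(\theta,t)$ differ negligibly in the algebra of absolutely convergent Fourier series in $t$. Setting $t=0$ gives (ii). Finally,
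$$\Gamma_{m+m'}-\Gamma_m\Gamma_{m'}=\chi(1-\chi)e^{(m+m')\Psi}.$$
This function and its $t$-derivatives are exponentially small relative to $e^{(m+m')\psi}$, which gives (iii). ∎

## 6 A stopping rule

We construct nonnegative polynomials $P_n$ of level $n$ such that
$$1-\sum_{m\le n}P_m(\theta)e^{-m\psi(\theta)}\quad\text{is negligible on }\Theta.\tag{10}$$
Only levels that are powers of two, including $1$, will be used. Put $B_0=1$ and
$$R_n=B_n-\sum_{m<n}P_mB_{n-m},\qquad Q_n=R_n-P_n.\tag{11}$$
If the $B_n$ were the convolution powers of a random walk, $R_n$ would be the mass arriving at time $n$, $P_n$ the mass stopped, and $Q_n$ the mass continuing. We shall stop everything except a reserve large enough to absorb later errors.

For $n$ a power of two and $n\le n'\le3n$, we have
$$\begin{aligned}&B_{n+n'}-\sum_{m\le n}P_mB_{n+n'-m}-Q_nB_{n'}\\&\qquad=(B_{n+n'}-B_nB_{n'})-\sum_{m\le n/2}P_m\,(B_{n+n'-m}-B_{n-m}B_{n'}).\end{aligned}\tag{12}$$
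In the rest of the construction $n$ is a power of two. The next estimates are uniform over **all** choices with $0\le P_m\le W_m$, so their constants can be fixed in advance. By (12) and Lemma 2, $\|R_{2n}-Q_nB_n\|_\theta$ is negligible. Moreover, $Q_n$ has property (T).

Take a locally finite partition of $H$ into half-open cubes $J$ whose closures lie in $H$. Choose finite unions $L_1\subset L_2\subset\cdots$ of these cubes which exhaust $H$ and satisfy $\overline{L_j}\subset\operatorname{int}L_{j+1}$. If $L_j$ is the first of them to contain $J$, write $J^*=L_{j+1}$.

*Propagation of a reserve.* For each cube $J$ there are $c_J>0$ and a nonnegative negligible sequence $\varepsilon^J_n$ with the following property for large $n$. Suppose that $Q_n[b]\ge0$ for $b/n\in J^*$, and that $Q_n[b]\ge\sigma W_n[b]$ for $b/n\in J$, where $\sigma\geq0$. Then
$$R_{2n}[a]\ge(c_J\sigma-\varepsilon_n^J)\,W_{2n}[a]\qquad(a/2n\in J).\tag{13}$$

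To see this, let $\eta(y)=a/2n$, so that $W_{2n}[a]=e^{2n\psi(y)-a\cdot y}$. The two estimates above, applied at $y$, show that $R_{2n}[a]$ differs from
$$\sum_{b/n\in J^*}Q_n[b]B_n[a-b]$$
by a negligible multiple of $W_{2n}[a]$. All terms of this sum are nonnegative, and at least $cn^{d/2}$ of them have $b/n\in J$ and $|b-a/2|\le\sqrt n$. For those terms, Lemma 2(i) gives $B_n[a-b]\ge cn^{-d/2}W_n[a-b]$, and smoothness of $\varphi$ on $H$ gives $W_n[b]W_n[a-b]\ge cW_{2n}[a]$. This proves (13).

We define the reserve by
$$\sigma_n^J=\sum_{l\ge0}c_J^{-l-1}\varepsilon^J_{2^ln}.$$
It is negligible, and $c_J\sigma_n^J-\varepsilon_n^J=\sigma_{2n}^J$.

*Directions in which little has been stopped.* For $a/n=\eta(y)$ in a compact subset of $H$ and large $n$,
$$R_n[a]\ge B_n[a]\Big(1-2^d\sum_{m<n}P_m(y)e^{-m\psi(y)}\Big).\tag{14}$$
Indeed, for $n/2\le k\le n$, Lemma 2(i) and (7) give
$$\max_bB_k[b]e^{b\cdot y-k\psi(y)}\le(2^{d/2}+o(1))\,B_n[a]/W_n[a].$$
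Inserting this in (11) yields (14).

*The construction.* Subtracting a linear function from $\psi$, we may assume $0\in H$. The linear function is restored at the end by adding a constant vector to $F$. Choose powers of two $1<N_1<N_2<\cdots$ so large that the following hold.

1. For $n\ge N_j$, estimates (13) and (14) are valid on $L_{j+3}$, and $B_n[a]\ge2\sigma^J_nW_n[a]$ whenever $a/n\in J\subset L_{j+3}$.
2. Whenever $\eta(\theta)\notin L_{j+1}$,
$$\sum_{n\ge N_j}\ \sum_{a/n\in L_j}e^{-nI(a/n,\theta)}\le2^{-d-2-j}.$$

The second condition can be met by (6).

Let $P_1$ be the constant $2^{-d-2}W_1[0]$, so that $P_1e^{-\psi}\le2^{-d-2}$ on $\Theta$. Let $P_n=0$ for $1<n<N_1$. For $N_j\le n<N_{j+1}$, define
$$P_n[a]=\begin{cases}R_n[a]-\sigma_n^JW_n[a]&\text{if }a/n\in J\subset L_j,\\0&\text{otherwise.}\end{cases}$$
We prove by induction that, for such $n$,
$$R_n[a]\ge\sigma_n^JW_n[a]\qquad(a/n\in J\subset L_{j+2}).\tag{15}$$
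Since $R_n\le B_n\le W_n$, this also gives $0\le P_n\le W_n$.

For $n=N_1$, (15) follows from (14) and condition 1. Suppose that it holds up to $n$. Then $Q_n$ satisfies the same lower bound on $L_{j+2}$, so (13) gives the bound for $R_{2n}$ on $L_{j+1}$. If $\eta(y)\in L_{j+3}\setminus L_{j+1}$, condition 2 gives
$$\sum_{m\le n}P_m(y)e^{-m\psi(y)}\le2^{-d-2}(1+2^{-1}+\dots+2^{-j})\le2^{-d-1}.$$
There the bound for $R_{2n}$ follows from (14) and condition 1. It thus holds on all of $L_{j+3}$, which completes the induction even when $2n=N_{j+1}$.

Now let $\theta$ range over a compact set. For large $n$ we have $Q_n[a]=\sigma_n^JW_n[a]$ on finitely many cubes covering a neighbourhood of its image under $\eta$. Together with (T), this shows that $\|Q_n\|_\theta$ is negligible. Evaluating (11) at $\theta$ and using Lemma 2(ii) gives (10). In particular,
$$\sum_{n,a}P_n[a]\,e^{a\cdot\theta-n\psi(\theta)}=1\qquad(\theta\in\Theta).\tag{16}$$

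*The chain.* For every pair $(n,a)$ with $P_n[a]>0$, attach to a state $o$ a separate directed cycle of length $n$, and put $F=a/n$ on its edges. Put $C=\log P_n[a]$ on its first edge and $C=0$ on the others. Set $K_\theta(o)=0$. At a state of this cycle from which $l<n$ steps remain to $o$, set
$$K_\theta=l\,\big(\theta\cdot a/n-\psi(\theta)\big).$$

Formula (2) then assigns to the first edge the corresponding term of (16), and to every other edge the probability one. Thus $w_\theta$ is a Markov kernel. It is aperiodic because $P_1\ne0$.

The return time has negligible tails by (10). The sum of $|F|$ over the cycle is $|a|$, which then has negligible tails by (7) and $P_n\le W_n$. The kernels are distinct by (5) and (6). This completes the proof of Theorem 1. ∎

## 7 Kernels of infinite order

**Lemma 3.** *Let $g_1,g_2,\dots$ be nonnegative random variables whose conditional tails, given the preceding variables, are bounded by one negligible sequence. Let $M$ be a random integer with an exponential tail. Then $g_1+\dots+g_M$ has a negligible tail, with a bound depending only on the assumed bounds.*

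*Proof.* The tail at $n$ is at most $\Pr(M>k)+\Pr(g_1+\dots+g_k\ge n)$. In the smooth case, take $k=\lfloor\sqrt n\rfloor$ and use a union bound. In the analytic case, take $k=\lfloor cn\rfloor$ with $c$ small and use the exponential Chebyshev inequality. ∎

Given weights $\nu(v)\ge0$ on nonempty words, define
$$Z(v)=\sum_{v=v^{(1)}\cdots v^{(k)}}\nu(v^{(1)})\cdots\nu(v^{(k)}),\qquad Z(\emptyset)=1.\tag{17}$$
Write $x^v=\prod_tx_{v_t}$, and put $P_n(x)=\sum_{|v|=n}\nu(v)x^v$ and $Z_n(x)=\sum_{|v|=n}Z(v)x^v$. Then
$$\sum_{n\ge0}Z_n=\Big(1-\sum_{n\ge1}P_n\Big)^{-1}\tag{18}$$
as formal series. Also $Z(v)Z(v')\le Z(vv')$.

*Necessity in Theorem 2.* Write $C=\sum_{m\ge1}C_m$, where $C_1+\dots+C_m$ is the infimum of $C$ on the cylinder of length $m$. For $m\ge2$ we have $0\le C_m\le\operatorname{var}_{m-1}C$. Define $\log Z(v)$ by summing $C_m$ over all intervals of $m$ consecutive positions in $v$, for all $m$. With $A=\exp\sum_m m\operatorname{var}_mC$, we have
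$$Z(v)Z(v')\le Z(vv')\le A\,Z(v)Z(v').\tag{19}$$
Moreover, if $T$ is the shift,
$$\log Z(\omega_1\cdots\omega_n)=\sum_{t=0}^{n-1}C(T^t\omega)+O(1).\tag{20}$$
Hence $\beta=\lim Z_n^{1/n}$ and $A^{-1}\beta^n\le Z_n\le\beta^n$. This limit extends $\beta$ to a positive continuous function on $[0,\infty)^{d+1}\setminus\{0\}$.

Mark each interval of $m\ge2$ positions in $v$ independently, with probability $1-e^{-C_m}$. Call $v$ *connected* if every two neighbouring positions lie in a common marked interval, and put $\nu(v)=Z(v)\Pr(v\text{ is connected})$. Expanding each factor $e^{C_m}=1+(e^{C_m}-1)$, $m\ge2$, gives (17).

The probability of being connected is negligible in $|v|$. To prove this, let $f_0=0$ and $f_1=1$. Let $f_{k+1}$ be the largest of $f_k$ and the right ends of the marked intervals starting in $(f_{k-1},f_k]$. Given the past, $f_{k+1}-f_k$ vanishes with probability at least $1/A$. It is at least $l\ge1$ with probability at most $\sum_{m>l}m\operatorname{var}_{m-1}C$. Connectedness requires that $f_k$ reach $|v|$ before it stops, so Lemma 3 applies.

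Thus $P_n\le\varepsilon_nZ_n$ with $\varepsilon_n$ negligible. Since $\sum Z_n(x)s^n$ tends to infinity as $s\uparrow1/\beta(x)$, (18) gives
$$\sum_nP_n(x)\beta(x)^{-n}=1.\tag{21}$$
Lemma 1 applies on each open face. It gives (B3), because every one-letter word has positive weight. Differentiation of (21) gives
$$\frac{\partial_j\beta}{\beta}=\frac{\sum_n(\partial_jP_n)\beta^{-n}}{\sum_nnP_n\beta^{-n}}.\tag{22}$$

Cutting words at the differentiated letters and using (19), we get $\partial^\alpha Z_n=O(n^{|\alpha|}\beta^n)$. So all the series $\sum n^l(\partial^\alpha P_n)\beta^{-n}$ converge locally uniformly up to the boundary. By (22) and induction, all derivatives of $\beta$ extend continuously to the boundary, and Whitney's extension theorem gives (B1). In the analytic case, $\sum P_n(z)s^n$ is holomorphic near $(x,1/\beta(x))$, and we use the implicit function theorem. Finally, (22) gives (B2), since $\partial_jP_1>0$. ∎

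The next lemma reverses this passage from $C$ to the polynomials $P_n$.

**Lemma 4.** *Let $P_n\ge0$ be homogeneous polynomials of degree $n$ which satisfy (21), with $P_1=\delta\sum_jx_j$ and $\delta>0$. Define $Z_n$ by (18). If $P_n\le\varepsilon_nZ_n$ with $\varepsilon_n$ negligible, then $\beta$ arises from a family (3) with $\operatorname{var}_nC$ negligible.*

*Proof.* Give each letter the weight $\delta$. Inductively, divide the coefficient $P_n[a]$ among the words with letter counts $a$, in proportion to the positive sum of the terms with $k\ge2$ in (17). Then
$$\nu(v)/Z(v)=P_n[a]/Z_n[a]\le\varepsilon_n.$$

Choose $l$ with $\sum_{m>l}\varepsilon_m\le1/2$. Factorizations whose last block is longer than $l$ contribute at most half of (17). A shorter last block can be split into letters at a bounded cost. The same holds for the first block. Hence there is a constant $A$ such that, for every word $v$ and letter $y$,
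$$Z(vy)\le AZ(v),\qquad Z(yv)\le AZ(v).$$

Fix $\omega$. Consider the descending chain on the nonnegative integers, stopped at $0$, with transition probabilities
$$q(t,s)=\frac{Z(\omega_1\cdots\omega_s)\,\nu(\omega_{s+1}\cdots\omega_t)}{Z(\omega_1\cdots\omega_t)}\qquad(s<t).$$
They satisfy $q(t,s)\le\varepsilon_{t-s}$ and $q(t,t-1)\ge\delta/A$. Started at $n$, the chain visits $1$ with probability
$$h_n(\omega)=\frac{\delta\,Z(\omega_2\cdots\omega_n)}{Z(\omega_1\cdots\omega_n)}\ge\frac\delta A.$$

Couple copies started at $n$ and $n+1$ as follows. In each round, run the upper copy until it reaches or passes the lower one, and merge the copies if they meet. The conditional probability of an overshoot of at least $k$ is at most $\sum_{m>k}m\varepsilon_m$. A round starting with gap $k$ ends in a meeting with probability at least $(\delta/A)^k$. So any two successive rounds produce a meeting with probability bounded below, and the number of rounds has an exponential tail.

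The meeting point is $n$ minus the sum of the overshoots. If it is positive, the copies agree on whether they visit $1$. By Lemma 3, $|h_{n+1}-h_n|$ is negligible, uniformly in $\omega$.

Put $C=\lim\log(\delta/h_n)$. Since $h_n$ depends on $n$ letters only, $\operatorname{var}_nC$ is negligible, and (20) holds by telescoping. The eigenvalue of $\mathcal L_x$ is therefore the growth rate of $Z_n(x)$. By (18) and (21), this rate is $\beta(x)$. ∎

## 8 Realization on a finite alphabet

Assume (B1)–(B3). We need a version of Lemma 2 that is uniform up to the boundary. For a homogeneous polynomial $P$ of degree $n$ and a multi-index $a=(a_0,\dots,a_d)$ with sum $n$, put
$$W_n[a]=\inf_{x>0}\frac{\beta(x)^n}{x^a},\qquad\|P\|=\sup_{z\ne0}\frac{|P(z)|}{\beta(|z|)^n},$$
where $|z|=(|z_0|,\dots,|z_d|)$. By Cauchy's inequality, $\|P\|$ lies between $\max_a|P[a]|/W_n[a]$ and $(n+1)^d$ times that number.

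We use the following theorem of Hörmander [16, Theorem 4.4.2]. On a ball in $\mathbb C^{d+1}$, let $\Phi$ be plurisubharmonic and let $f$ be a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\Phi}<\infty$. Then $\bar\partial h=f$ has a solution with $\int|h|^2e^{-\Phi}\le A\int|f|^2e^{-\Phi}$, where $A$ depends only on the ball.

**Lemma 5.** *There are homogeneous polynomials $B_n$ of degree $n$ such that $\|B_n\|$ is bounded and $B_n\ge cn^{-d/2}W_n$. Moreover, the following are negligible:*
$$\sup_{x>0}|B_n(x)\beta(x)^{-n}-1|,\qquad\max_{n\le m,m'\le6n}\|B_{m+m'}-B_mB_{m'}\|.$$

*Proof.* Extend $\beta$ from the closed simplex to a neighbourhood in the complex hyperplane $\sum z_j=1$, as in Lemma 2, and then by complex homogeneity. Call the result $\tilde\beta$. In the chart $z_0=1$, put $\Psi=\log\tilde\beta(1,\cdot)$ and $\Psi_j=\partial_j\Psi$. The other charts are treated in the same way.

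Fix $u^*\in[0,\infty)^d$ and let $J=\{j:u_j^*=0\}$. Write $z_j=u_je^{\mathrm it_j}$ with $|t_j|\le\pi$, and put $t'=(t_j)_{j\notin J}$ and $\rho=\sum_ju_jt_j^2$. Expand $\Psi(z)$ to second order at $u$, using $|z_j-u_j|^2\le u_j\rho$. As $u\to u^*$ and $t'\to0$, we obtain
$$\begin{aligned}&\Psi(z)-\Psi(u)-\mathrm i\sum_ju_j\Psi_j(u)t_j\\&\qquad=\sum_{j\in J}\Psi_j(u^*)\,u_j(e^{\mathrm it_j}-1-\mathrm it_j)-\tfrac12t'^{\mathsf T}G^*t'+o(\rho).\end{aligned}\tag{23}$$
Here $G^*$ is positive definite by (B3), and $\Psi_j(u^*)>0$ for $j\in J$ by (B2). By compactness,
$$|\tilde\beta(1,z)|\le\beta(1,u)\,e^{-c\rho}\tag{24}$$
near the simplex in projective space, for $u$ in a bounded set.

Choose a cutoff $\chi$ on projective space which is supported in this neighbourhood, equals $1$ near the simplex, and is invariant under conjugation. Put $\Gamma_n=\chi\tilde\beta^n$. Since $\bar\partial\Psi=O(\rho^l)$ for every $l$, and $\bar\partial\Psi=0$ in the analytic case, (24) gives
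$$|\bar\partial\Gamma_n(z)|\le\varepsilon_n\,\beta(|z|)^n/\|z\|_2$$
on $\mathbb C^{d+1}\setminus\{0\}$, with $\varepsilon_n$ negligible.

The weight $\Phi=2n\log\beta(|z|)$ is plurisubharmonic by (B3). Apply Hörmander's theorem to $f=\bar\partial\Gamma_n$ on the ball of radius $2$, and let $B_n$ be the part of degree $n$ of the holomorphic function $\Gamma_n-h$. This part is obtained by averaging over scalar rotations, so
$$\int|B_n-\Gamma_n|^2e^{-\Phi}=O(\varepsilon_n^2).$$
Averaging under conjugation makes its coefficients real.

On a ball of radius $r$ with centre $z$, the Bochner–Martinelli formula gives
$$|g(z)|=O\big(r^{-d-1}\|g\|_{L^2}+r\sup|\bar\partial g|\big)$$
for smooth $g$. We take $g=B_n-\Gamma_n$, $\|z\|_2=1$ and $r=1/n$. The weight varies by a bounded amount on this ball, and we conclude that
$$\sup_z|B_n(z)-\Gamma_n(z)|/\beta(|z|)^n\quad\text{is negligible.}\tag{25}$$
As in Lemma 2, this proves every assertion except the lower bound.

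For the lower bound, it suffices to show that every sequence $(n,a)$ with $n\to\infty$ has a subsequence on which $n^{d/2}B_n[a]/W_n[a]$ is bounded below by a positive number. We may assume $a_0\ge n/(d+1)$. Let $u$ minimize $n\Psi(u)-\sum_{j\ge1}a_j\log u_j$ on $[0,\infty)^d$. Minimizers exist and stay bounded, since $\Psi(u)=\log(1+\sum u_j)+O(1)$.

The function $\Psi$ is nondecreasing in $u_j$, because it is convex in $\log u_j$ and bounded as $u_j\to0$. So we may take $u_j=0$ when $a_j=0$, and then $nu_j\Psi_j(u)=a_j$ for all $j$. Pass to a subsequence on which $u\to u^*$ and each $nu_j$ converges in $[0,\infty]$. If that limit is finite, then $j\in J$ and $a_j$ is eventually constant.

By Cauchy's formula and (25), $B_n[a]/W_n[a]$ differs negligibly from
$$(2\pi)^{-d}\int\chi\,\exp\Big\{n\Psi(z)-n\Psi(u)-\mathrm i\sum_ja_jt_j\Big\}\,dt.$$
For each $j$ with $nu_j\to\infty$, substitute $t_j=s_j/\sqrt{nu_j}$. The Jacobian is at least $cn^{-d/2}$. By (23), (24) and dominated convergence, the rescaled integral has a positive limit. It is a Gaussian integral multiplied by one factor $e^{-a_j}a_j^{a_j}/a_j!$ for each remaining index, with $0^0=1$.

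This proves the lower bound for large $n$. We replace the finitely many other $B_n$ by $(\sum x_j)^n$. ∎

*Sufficiency in Theorem 2.* Use (11) with these $B_n$, again taking $P_m=0$ unless $m$ is a power of two. By (12) and Lemma 5, there is a negligible sequence $\varepsilon_n$ such that
$$|R_{2n}-Q_nB_n|+|B_n^2-B_{2n}|\le\varepsilon_nB_{2n}$$
coefficientwise, for all powers of two $n$ and all choices with $0\le P_m\le B_m$.

Put $\sigma_n=\sum_{l\ge0}\varepsilon_{2^ln}$, and take a power of two $N>1$ with $\sigma_N\le1/2$. Choose $P_1=\delta\sum x_j$ with $\delta>0$ so small that $P_1\le B_1$ and $P_1B_{N-1}\le B_N/2$. Let $P_n=0$ for $1<n<N$, and define
$$P_n=R_n-\sigma_nB_n\qquad(n=N,2N,4N,\dots).$$
Then $0\le P_N\le B_N$, and $Q_n=\sigma_nB_n$ for these $n$. Since $\sigma_n-\sigma_{2n}=\varepsilon_n$, induction gives
$$0\le P_{2n}\le2\varepsilon_nB_{2n}\le B_{2n}.\tag{26}$$
Evaluating (11) at $x$, dividing by $\beta(x)^n$ and letting $n\to\infty$ through powers of two yields (21).

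It remains to compare $B_n$ with the polynomials $Z_n$ defined by (18). Define $Q_n$ by (11) for every $n$, with $Q_0=1$. For large $n$, choose a power of two $k$ with $2k\le n<4k$. By (12), $Q_n$ differs negligibly in norm from $Q_kB_{n-k}-P_{2k}B_{n-2k}$, which is itself negligible. By Lemma 5, we therefore have $|Q_n|\le\varepsilon'_nB_n$ for all $n$, with $\varepsilon_n'$ negligible.

Equations (11) and (18) give
$$B_n=\sum_{m=0}^nZ_{n-m}Q_m.$$
Let $\lambda_n$ be the least constant with $B_n\le\lambda_nZ_n$. It is finite because $Z_n\ge P_1^n$. From $Z_{n-m}Z_m\le Z_n$ we get
$$\lambda_n\le\sum_{m=0}^n\varepsilon_m'\lambda_m.$$
Choose $l$ with $\sum_{m>l}\varepsilon'_m\le1/2$. Taking maxima in the last inequality shows that $\lambda_n\le2\sum_{m\le l}\varepsilon'_m\lambda_m$ for every $n$.

By (26), $P_n$ is thus at most a negligible multiple of $Z_n$. Lemma 4 completes the proof of Theorem 2. ∎

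## 9 Remaining subjects

The following questions are not treated here.

- Realization with finitely many states and finite order. This imposes algebraic conditions on $e^\psi$ and belongs to the beta function problem of symbolic dynamics [18, Section 10].
- Realization by reversible chains.
- The relation between finite differentiability of $\psi$ and the number of finite moments of the return time.

## References

[1] H. Nagaoka, The exponential family of Markov chains and its information geometry, *Proc. SITA 2005*; arXiv:1701.06119.

[2] S. Amari and H. Nagaoka, *Methods of Information Geometry*, AMS and Oxford University Press, 2000.

[3] M. Hayashi and S. Watanabe, Information geometry approach to parameter estimation in Markov chains, *Ann. Statist.* 44 (2016).

[4] G. Wolfer and S. Watanabe, Information geometry of reversible Markov chains, *Inf. Geom.* 4 (2021).

[5] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh, Clustering with Bregman divergences, *J. Mach. Learn. Res.* 6 (2005).

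[6] H. V. Lê, Statistical manifolds are statistical models, *J. Geom.* 84 (2005).

[7] T. Kucherenko and A. Quas, Flexibility of the pressure function, *Comm. Math. Phys.* 395 (2022).

[8] L. Ma and M. Pollicott, Rigidity of pressures of Hölder potentials and the fitting of analytic functions through them, *Ergodic Theory Dynam. Systems* 44 (2024).

[9] M. S. Keane and G. L. O'Brien, A Bernoulli factory, *ACM Trans. Model. Comput. Simul.* 4 (1994).

[10] Ş. Nacu and Y. Peres, Fast simulation of new coins from old, *Ann. Appl. Probab.* 15 (2005).

[11] P. Ney and E. Nummelin, Markov additive processes I, *Ann. Probab.* 15 (1987).

[12] V. De Angelis, Asymptotic expansions and positivity of coefficients for large powers of analytic functions, *Int. J. Math. Math. Sci.* (2003), 1003–1025.

[13] C. Tan and W.-K. To, Characterization of polynomials whose large powers have all positive coefficients, arXiv:1701.02040.

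[14] H. Berbee, Chains with infinite connections: uniqueness and Markov representation, *Probab. Theory Related Fields* 76 (1987).

[15] P. Walters, Ruelle's operator theorem and $g$-measures, *Trans. Amer. Math. Soc.* 214 (1975).

[16] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[17] J. Marcinkiewicz, Sur une propriété de la loi de Gauß, *Math. Z.* 44 (1939).

[18] M. Boyle, Open problems in symbolic dynamics, *Contemp. Math.* 469 (2008), 69–118.
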